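# Prior Tails and the Stochastic Complexity of Non-Regular Learning Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

Watanabe's formula $F(n)=\lambda\log n-(m-1)\log\log n+O(1)$ for the stochastic complexity assumes a compactly supported prior. Without this assumption his argument gives only the upper bound. We prove the matching lower bound for regression and classification machines built from arithmetic operations, exponentials, logarithms and the normal distribution function, with bounded inputs and a realizable true distribution. If the exponents computed by the machine are $O(1+|w|^\kappa)$, it suffices that the prior be positive, continuous and $O(\exp(-\tau|w|^\kappa))$ with $\tau$ large. This covers tanh networks of any depth with any Gaussian prior. The exponent $\kappa$ is optimal for tanh, logistic, softplus, SiLU and GELU networks of every depth. For example, a GELU network with $L\ge2$ hidden layers, no output bias and a Gaussian prior learns the zero function with $F(n)\asymp(\log n)^{1/L}$. For one radial basis unit we find the critical prior variance, above which the leading coefficient can be irrational and a $\sqrt{\log n}$ term appears.

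## 1 Introduction

Layered learning machines are commonly used with Gaussian priors, whereas their algebraic theory assumes a compact parameter set. The difference matters because a hidden unit can be switched off, up to an exponentially small error, by sending its parameters toward infinity. This paper determines how fast the prior must decay for this effect to be negligible.

Let $p(x,y|w)$ be a learning machine with parameter $w\in R^d$, and let $\varphi(w)$ be a prior density. The samples $(X_i,Y_i)$ are independent with density $q$. For $S\subset R^d$, write $\varphi(S)$ for its prior mass and put

$$Z_n(S)=\int_S\prod_{i=1}^n\frac{p(X_i,Y_i|w)}{q(X_i,Y_i)}\,\varphi(w)dw,\qquad F(n)=-E\log Z_n(R^d).$$

Here $F(n)$ is the *stochastic complexity*, and $F(n+1)-F(n)$ is the Bayes generalization error. Let $H(w)$ be the Kullback distance from $q$ to $p(\cdot|w)$, and let $W_0=\{H=0\}$. Suppose $H$ is analytic and not identically zero. Resolution of singularities then assigns to each $c\in W_0$ a rational number $\lambda(c)>0$ and an integer $1\le m(c)\le d$ such that

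$$\mathrm{vol}\{w\in U;\ H(w)\le t\}\asymp t^{\lambda(c)}(\log 1/t)^{m(c)-1}\qquad(t\to0)\tag{1}$$

for every small neighborhood $U$ of $c$ [18][19]. Let $\lambda$ be the least $\lambda(c)$, and let $m$ be the greatest $m(c)$ among the points with $\lambda(c)=\lambda$. For a compactly supported prior, with $c$ restricted to the support and the prior positive at an extremal point, Watanabe's theorem [18] gives

$$F(n)=\lambda\log n-(m-1)\log\log n+O(1).\tag{2}$$

A remark in [18] observes that the upper bound does not need compactness. The lower bound does use it, and the assumption is retained in [19] and in recent work [14][15]. Calculations of learning coefficients for networks [1][10] concern the local quantities (1). We know of no earlier proof of (2) for general nonlinear networks with Gaussian priors.

The difficulty is to control the constants in (1) as the region grows. General bounds for exp-log functions [8][12] allow a tower of exponentials, which no Gaussian tail can absorb. We show that a single exponential is enough, and we construct examples showing that the resulting tail exponent cannot be lowered.

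## 2 Main Results

The machine is described by a vector valued function $\psi(x,w)$. In regression, $y$ is normal with mean $\psi(x,w)$ and identity covariance. In classification, $\psi(x,w)$ is a vector of positive class probabilities. Our assumptions are as follows.

(B.1) The input density $p_0$ is supported in a compact cube $Q\subset R^M$ and is bounded below by a positive constant on some subcube $Q_0$.

(B.2) The function $\psi$ is computed from $x$, $w$ and real constants by a finite sequence of gates $+,-,\times,\div,\sqrt{\ },\exp,\log,\Phi$, where $\Phi$ is the normal distribution function. On $Q\times R^d$, denominators do not vanish and the arguments of $\sqrt{\ }$ and $\log$ are positive. For some integer $\kappa\ge1$, the arguments of $\exp$, the values of $\log$, and the squared arguments of $\Phi$ are all $O(1+|w|^\kappa)$, uniformly on $Q$.

(B.3) The true density is $q=p(\cdot|w^*)$ for some $w^*$, and $H$ is not identically zero.

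Weight sharing, softmax attention and Gaussian radial units are all allowed by (B.2). For a perceptron with $L$ hidden layers we can take the following values.

| activation $\sigma(u)$ | $\kappa$ |
|---|---|
| tanh, logistic | $1$ |
| softplus $\log(1+e^u)$, SiLU $u/(1+e^{-u})$ | $L$ |
| GELU $u\Phi(u)$ | $2L$ |

**Theorem 1** *Assume (B.1), (B.2) and (B.3). Then the extremal pair $(\lambda,m)$ over all of $W_0$ is attained. There is a constant $\tau_0$, depending on the machine and on $q$, such that the following hold for every positive continuous prior on $R^d$.*

*(i) If $\varphi(w)=O(\exp(-\tau_0|w|^\kappa))$, then (2) holds.*

*(ii) If $\varphi(w)=O(\exp(-\tau|w|^s))$ for some $\tau>0$ and $0<s\le\kappa$, then $F(n)\ge c(\log n)^{s/\kappa}$ for some $c>0$ and all large $n$.*

To show optimality, consider scalar regression by a fully connected perceptron with hidden widths $(N_1,\dots,N_L)$, and with $\sigma$ and $\kappa$ as in the table. Hidden units have biases. The output is a linear combination of the last hidden layer, with an output bias only in the tanh case. Take the prior

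$$\varphi(w)\propto\exp\Big(-\tau\sum_i|w_i|^s\Big),\qquad s,\tau>0.$$

**Theorem 2** *Assume (B.1), and consider these networks and priors.*

*(i) If $\sigma\ne\tanh$, the true function is zero, and $s<\kappa$, then $F(n)\asymp(\log n)^{s/\kappa}$.*

*(ii) Let the true function be non-constant and representable with widths $(N_1-1,\dots,N_{L-1}-1,N^*)$. Let $d_0$ be the number of parameters for widths $(N_1,\dots,N_{L-1},N^*)$. If $N_L\ge N^*$ and $s\le\kappa$, then*

$$F(n)\le\frac{d_0}{2}\log n+C\tau(\log n)^{s/\kappa}+O(\log\log n),$$

*where $C$ does not depend on $\tau$ or $n$. On the other hand, $\lambda\to\infty$ as $N_L\to\infty$.*

**Remarks.** (1) For each true function in Theorem 2(ii) and each sufficiently wide last layer, formula (2) holds when $s>\kappa$ and fails when $s<\kappa$. When $s=\kappa$, it holds for large $\tau$ and fails for small $\tau$.

(2) Every Gaussian prior gives (2) for tanh and logistic networks of any depth, and for softplus and SiLU networks with $L=1$. For the true functions and widths of Remark (1), no Gaussian prior of the above form gives (2) for softplus and SiLU networks with $L\ge3$, or for GELU networks with $L\ge2$.

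The critical case can be solved exactly for one radial basis unit. For this machine $\kappa=2$, $W_0=\{a=0\}$ and $(\lambda,m)=(1/2,1)$.

**Theorem 3** *Consider regression with $\psi(x,a,b)=a\exp(-(x-b)^2/2)$, with $x$ uniform on $[-1,1]$ and true function zero. Let $a$ and $b$ have independent $N(0,v)$ priors. If $v\le1$, then $F(n)=\frac12\log n+O(1)$. If $v>1$, then*

$$F(n)=\frac{1}{2v}\log n+\frac1v\sqrt{\log n}+\Big(\frac12-\frac1{4v}\Big)\log\log n+O(1).$$

This machine is entire in its parameters, so it satisfies every assumption of [18] except compact support of the prior.

## 3 Mathematical Structure

This section proves Theorem 1. Put

$$g_w=\psi(\cdot,w)-\psi(\cdot,w^*),\qquad B_T=\{w;\ |w|^\kappa\le T\}\quad(T\ge1).$$

The norm of $L^2(p_0)$ is $\|\cdot\|$, and the supremum norm on $Q$ is $\|\cdot\|_\infty$. On each compact parameter set, $H(w)\asymp\|g_w\|^2$. Constants $C$ may change from line to line but never depend on $T$ or $n$. Subanalytic means globally subanalytic.

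### 3.1 Growth of definable constants

Let $R_G$ be the real field with multisummable functions [8]. It defines all subanalytic sets. It also defines, for large $u$, the Borel sum

$$ue^{u^2/2}\int_u^\infty e^{-t^2/2}dt=\int_0^\infty e^{-t}(1+2t/u^2)^{-1/2}dt.$$

Fix a positive integer $C_1$. Call a real valued function $\beta(T)$ *uniformly definable* if, for all large $T$, it is defined by one first-order formula that uses $T$, the structure $R_G$, and the exponential function *restricted to* $[-C_1T,C_1T]$.

**Lemma 1** *If $\beta$ is uniformly definable, then $|\beta(T)|\le e^{CT}$ for all large $T$.*

The proof is in the Appendix. By (B.2), we can choose $C_1$ so that every gate is given by such a formula for $x\in Q$ and $w\in B_T+[-1,1]^d$. Hence a constant formed from the gates by suprema and infima is at most $e^{CT}$, provided only that it is finite for each $T$.

### 3.2 Comparison of distances

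Define the Hellinger distance by $D(p,p')^2=1-\int\sqrt{pp'}$. Write $D(w,w')$ for the distance between two members of the model, and put $D(w)=D(w,w^*)$.

**Lemma 2** *For $w,w'\in B_T\cup\{w^*\}$,*

$$\|g_w\|_\infty\le e^{CT}D(w),\qquad D(w,w')\le e^{CT}\|g_w-g_{w'}\|.$$

*For every $r>0$, the set $\{w\in B_T;\ D(w)\le r\}$ can be divided into at most $e^{CT}$ Borel sets of $D$-diameter at most $r/4$.*

*Proof.* We start from a Bernstein inequality of the kind studied in [5]. For each subcube $Q'\subset Q$ and each closed ball of parameters, there is a finite $\beta$ such that

$$\|g_w\|_\infty+\|\nabla_xg_w\|_\infty\le\beta\sup_{Q'}|g_w|.\tag{3}$$

Indeed, the ratio of the left side to $\sup_{Q'}|g_w|$ is finite and subanalytic where $g_w\not\equiv0$. If it were unbounded, curve selection would give an analytic curve $w(t)$ along which it diverges as $t\downarrow0$. But $g_{w(t)}(x)=t^kG(x,t)$, where $G$ is analytic and $G(\cdot,0)$ is not identically zero on $Q$, hence not on $Q'$. So the ratio has a finite limit, a contradiction.

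For $Q'=Q_0$ and the ball $B_T$, the best $\beta$ is uniformly definable, so $\beta\le e^{CT}$. By (3), $|g_w|$ is at least half its maximum over $Q_0$ at all points of $Q_0$ within distance $1/(2\beta)$ of a maximum point. With (B.1) and (3), this gives $\|g_w\|_\infty\le e^{CT}\|g_w\|$.

In regression,
$$D(w,w')^2=E_x[1-\exp(-|g_w-g_{w'}|^2/8)],$$
and $|\psi|\le e^{CT}$ by Lemma 1. In classification, Lemma 1 shows that all class probabilities are at least $e^{-CT}$. In either case $D(w,w')$ and $\|g_w-g_{w'}\|$ agree up to a factor $e^{CT}$. This proves the two inequalities.

The family $\{g_w\}$ is definable in the o-minimal structure $(R_G,\exp)$. Each of its coordinates is therefore a VC-subgraph class [6, Chapter 5], with index independent of $T$. On the set in question it has the constant envelope $e^{CT}r$. The $L^2$ covering number of a VC-subgraph class is polynomial in the ratio of the envelope to the radius [16, Theorem 2.6.7]. Taking radius $e^{-CT}r/8$ proves the last claim. ∎

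### 3.3 Volume of almost true parameters

**Lemma 3** *The pair $(\lambda,m)$ is attained, and for all $T\ge1$ and $\epsilon>0$,*

$$\mathrm{vol}\{w\in B_T;\ \|g_w\|_\infty\le\epsilon\}\le e^{CT}\epsilon^{2\lambda}\big(\log(2+1/\epsilon)\big)^{m-1}.$$

*Proof.* **Step 1: one subanalytic family.** Let $x_0$ be the center of $Q$. For $c\in R^d$ and $0<\delta\le1$, restrict $w$ to $c+[-\delta,\delta]^d$ and $x$ to $Q_\delta=Q\cap(x_0+[-\delta,\delta]^M)$. For a transcendental gate with argument $u$, let $u_0=u(x_0,c)$ and $h=u-u_0$. Then

$$e^u=e^{u_0}e^h,\qquad \log u=\log u_0+\log(u/u_0),$$

$$\Phi(u)=\Phi(u_0)+\Phi'(u_0)\,h\int_0^1e^{-(u_0h)t-h^2t^2/2}dt.$$

Call $(c,\delta)$ *admissible* if, throughout these cubes, $|h|\le1$ at exponential gates, $u/u_0\in[1/2,2]$ at logarithmic gates, and $|h|,|u_0h|\le1$ at $\Phi$ gates.

Now regard $c$, $\delta$ and the numbers $u_0,e^{u_0},\log u_0,\Phi(u_0),\Phi'(u_0)$ occurring above as independent coordinates of a vector $z$. Restrict the remaining analytic functions to the stated compact ranges, and let undefined operations return zero. The gates then compute a function $\tilde\psi_z(x,w)$ which is subanalytic in $(z,x,w)$. For admissible $(c,\delta)$, the correct values $z=z(c,\delta)$ give $\tilde\psi_z=\psi$ on the cubes. Define

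$$V(z,\epsilon)=\mathrm{vol}\Big\{w\in c+[-\delta,\delta]^d;\ \sup_{x\in Q_\delta}|\tilde\psi_z(x,w)-\psi(x,w^*)|\le\epsilon\Big\}.$$

**Step 2: expansion in $\epsilon$.** By [3][4], $V$ is a finite sum of products of subanalytic functions and logarithms of positive subanalytic functions. By the preparation theorem [11], a subanalytic function of $(z,\epsilon)$ has a Puiseux expansion as $\epsilon\downarrow0$, whose denominator and pole order are bounded independently of $z$. Its coefficients and the best constants in its remainders are subanalytic in $z$, being limits and suprema.

Each logarithm thus has the form $\log a(z)+\alpha\log\epsilon+\log U(z,\epsilon)$. Here $a$ is subanalytic, $\alpha$ takes finitely many values, and $U\in[1/2,2]$ for $\epsilon$ below a positive subanalytic threshold $\epsilon_0(z)$. In that range $\log U$ is subanalytic. Also $|\log a|\le a+1/a$.

It follows that there is an integer $\ell\ge1$ with the following property. For every positive $N\in\frac1\ell Z$ there is a finite valued subanalytic function $A(z)$ such that

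$$\Big|V(z,\epsilon)-\sum_{\alpha,k}c_{\alpha k}(z)\epsilon^\alpha(\log1/\epsilon)^k\Big|\le A(z)\epsilon^{N+1/(2\ell)},\qquad |c_{\alpha k}(z)|\le A(z).\tag{4}$$

The sum is over a finite set, independent of $z$, of pairs with $\alpha\in\frac1\ell Z$, $\alpha\le N$ and integer $k\ge0$. Since $V\le2^d$, we can enlarge $A$ so that (4) holds for all $0<\epsilon\le1/2$.

For $c\in W_0$ and small $\delta$, equations (1) and (3) give
$$V(z(c,\delta),\epsilon)\asymp\epsilon^{2\lambda(c)}(\log1/\epsilon)^{m(c)-1}.$$
Comparison with (4) for large $N$ shows that $2\lambda(c)\in\frac1\ell Z$. As $\lambda(c)>0$ and $m(c)\le d$, the extremal pair is attained.

Take $N=2\lambda$. For each admissible $(c,\delta)$, equations (1) and (3) and a finite cover give $V=O(\epsilon^{2\lambda}(\log1/\epsilon)^{m-1})$. All larger terms in (4) must therefore vanish, and

$$V(z(c,\delta),\epsilon)\le CA(z(c,\delta))\,\epsilon^{2\lambda}(\log1/\epsilon)^{m-1}\qquad(\epsilon\le1/2).\tag{5}$$

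**Step 3: dependence on $T$.** Let $\delta=\delta(T)$ be half the supremum of the radii admissible for all $c\in B_T$. It is positive by uniform continuity, so $1/\delta\le e^{CT}$ by Lemma 1.

The function $A$ need not be locally bounded. Nevertheless,

$$\beta(T)=\sup_{w\in B_T}\ \inf\{A(z(c,\delta));\ c\in B_T,\ |c-w|_\infty<\delta/2\}$$

is finite, because finitely many open cubes of radius $\delta/2$ with centers in $B_T$ cover $B_T$. It is also uniformly definable, so $\beta(T)\le e^{CT}$.

Cover $B_T$ by at most $(CT/\delta)^d$ cubes of radius $\delta/2$ with centers in $B_T$. Each lies in an admissible cube $c+[-\delta,\delta]^d$ with $A(z(c,\delta))\le\beta(T)+1$. Summing (5) proves the lemma for large $T$ and $\epsilon\le1/2$. Smaller $T$ follow by monotonicity, and $\epsilon>1/2$ follows from $\mathrm{vol}(B_T)\le e^{CT}$. ∎

### 3.4 Upper and lower bounds

For every $S$ of positive prior mass, Jensen's inequality gives

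$$F(n)\le n\sup_SH-\log\varphi(S).\tag{6}$$

Take $S=\{w\in U;\ H(w)\le1/n\}$, where $U$ is a small neighborhood of an extremal point. By (1) we obtain the upper bound in (2), as in [18].

For the lower bound we use

$$F(n)\ge-2\log E\,Z_n(R^d)^{1/2}.\tag{7}$$

The quantity $E\,Z_n(S)^{1/2}$ is countably subadditive in $S$ and is at most $\varphi(S)^{1/2}$. The next estimate is Walker's argument [17].

**Lemma 4** *Suppose $D(w)>r/2$ on $S$, and $S$ is divided into $N$ Borel sets of $D$-diameter at most $r/4$. Then*

$$E\,Z_n(S)^{1/2}\le(N\varphi(S))^{1/2}e^{-nr^2/16}.$$

*Proof.* Let $S'$ be a piece of positive mass. The ratio $Z_{i+1}(S')/Z_i(S')$ is the value of $\bar p/q$ at the next sample, where $\bar p$ is a mixture of densities from $S'$ determined by the first $i$ samples. By convexity of $D^2$, the mixture is within $r/4$ of each member of $S'$. Hence $D(\bar p,q)\ge r/4$, and the square root of the ratio has conditional mean at most $1-r^2/16$. Iterate, and sum over the pieces by the Cauchy–Schwarz inequality. ∎

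Let $S_j=\{j-1\le|w|^\kappa<j\}$ and $r_i=2^i/\sqrt n$. Divide $S_j$ into the part where $D\le r_0$ and the parts where $r_i/2<D\le r_i$, for $i\ge1$. By Lemmas 2 and 3, part $i$ has volume at most $e^{Cj}4^{i\lambda}n^{-\lambda}(\log n)^{m-1}$ for $n\ge3$. Apply Lemma 4 to the parts with $i\ge1$, using the pieces from Lemma 2. Since $\sum_i2^{i\lambda}e^{-4^i/16}$ converges,

$$E\,Z_n(S_j)^{1/2}\le e^{C_0j}\Big(\sup_{S_j}\varphi\Big)^{1/2}\Big(n^{-\lambda}(\log n)^{m-1}\Big)^{1/2},\tag{8}$$

where $C_0$ does not depend on $\varphi$, $j$ or $n$.

With $\tau_0=2C_0+2$, the right side is summable in $j$, and (7) proves (i).

For (ii), put $J=\lfloor\eta\log n\rfloor$ with $\eta>0$ small. For large $n$, the sum of (8) over $j\le J$ is at most $n^{-\lambda/4}$. The remaining parameters contribute at most
$$\varphi(\{|w|^\kappa\ge J\})^{1/2}\le C\exp(-cJ^{s/\kappa}).$$
Now (7) proves (ii). ∎

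## 4 Saturation of Hidden Units

### 4.1 Upper bounds in Theorem 2

Nagayasu and Watanabe [13] obtained width-independent upper bounds for ReLU networks from redundant units that vanish exactly on an open set of parameters. An analytic unit cannot do this, but it can do so approximately at a distance that grows with $n$.

We construct a parameter $w_R$ for large $R$. Embed the true network in the learner, leaving one *spare* unit in each of the first $L-1$ layers. Call the unused units of the last layer *extra*. In case (i), all units of the last layer are extra. Set the unused parameters to zero, with the following exceptions.

- If $L=1$ or $\sigma$ is bounded, give each extra unit the bias $-R$.
- Otherwise, give the first spare unit the bias $R$, join consecutive spare units with weight $R$, and join the last spare unit to each extra unit with weight $-R$.

Let every coordinate vary by at most $1$ from $w_R$. In the second case, $|\sigma(u)|\le1+|u|$, and $\sigma(u)\ge u/2$ for $u\ge0$. By induction on $l<L$, the spare unit of layer $l$ has output $\asymp R^l$, while the other units of that layer have output $O(R^{l-1})$. Each extra unit therefore receives an input at most $-cR^L$. In the first case it receives $-R+O(1)$.

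As $u\to\infty$, $|\sigma(-u)|$ is $O(e^{-u/2})$ for logistic, softplus and SiLU, and $O(e^{-u^2/2})$ for GELU. So the extra units contribute $O(\exp(-cR^\kappa))$ to $\psi$. For tanh the same holds after shifting the output bias by the sum of the extra output weights. This shift is bounded and preserves volume. Choose $R=C(\log n)^{1/\kappa}$ so that the contribution is $O(n^{-1/2})$.

In case (i), $H=O(1/n)$ on the whole box, whose prior mass is at least $c\exp(-C\tau R^s)$. Equation (6) and Theorem 1(ii) prove Theorem 2(i).

In case (ii), the network without its extra units has $d_0$ parameters, equals the true function at $w_R$, and is $O(R^L)$-Lipschitz on the box. Restrict these parameters to within $n^{-1/2}R^{-L}$ of their values at $w_R$. Then $H=O(1/n)$ on a set of prior mass at least
$$c\,(n^{-1/2}R^{-L})^{d_0}\exp(-C\tau R^s),$$
and (6) gives the stated upper bound.

### 4.2 Growth of $\lambda$ with the width

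Fix $k\ge1$. The analytic function $\sigma^{(k)}$ is not identically zero, and it has finitely many real zeros by o-minimality. Let $\nu$ be $k$ plus their largest multiplicity, or $\nu=k$ if there are none. We show that

$$N_L\ge k(\nu+1)\quad\Longrightarrow\quad\lambda(w^0)\ge k/2\ \text{ for all }w^0\in W_0.\tag{9}$$

Write a unit of the last layer as $u_\theta=\sigma(b\cdot f+c)$, where $\theta=(b,c)$ and $f$ is the output of the preceding layer. If $L=1$, then $f=x$. Since the true function is non-constant, some coordinate $f_1$ is non-constant at $w^0$.

For each unit there is $j\in[k,\nu]$ such that $\sigma^{(j)}(b\cdot f+c)\not\equiv0$ at $w^0$. The functions

$$\partial_{b_1}^l\partial_c^{j-l}u_\theta=f_1^l\,\sigma^{(j)}(b\cdot f+c),\qquad 0\le l\le k,$$

are then linearly independent in $L^2(p_0)$, by analyticity and (B.1). Let $P$ be their span at $w^0$.

For each unit vector $e\in P$, some directional derivative of order $j$ of $\theta\mapsto\langle u_\theta,e\rangle$ is nonzero at $w^0$. By compactness, such a derivative is bounded away from zero on a neighborhood of $w^0$, with the bound and the neighborhood independent of $e$. Every subspace $U\subset L^2(p_0)$ of dimension at most $k$ is orthogonal to some such $e$.

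We now use the standard sublevel estimate: if $|G^{(j)}|\ge c_0$ on an interval, then $\{|G|\le\eta\}$ has length at most $C_j(\eta/c_0)^{1/j}$. For $\theta$ uniform in a small ball about its value at $w^0$, it gives

$$\Pr\{\mathrm{dist}(u_\theta,U)\le\eta\}\le C\eta^{1/\nu}\qquad(\eta\le1),$$

uniformly in $U$ and in nearby parameters of the earlier layers.

Fix those earlier parameters and draw the $\theta$'s independently. Form $k$ disjoint groups of $\nu+1$ units. From group $l$ select the unit farthest from the span of those already selected, and call its distance $\rho_l$. Given the earlier groups, $\Pr\{\rho_l\le\eta\}\le C\eta^{1+1/\nu}$. Hence $E\prod_l\rho_l^{-1}\le C$.

The selected units have Gram determinant $\prod_l\rho_l^2$. With all other parameters fixed, the values of their $k$ output weights for which $\|g_w\|\le\epsilon$ thus occupy volume at most $C\epsilon^k\prod_l\rho_l^{-1}$. Integration shows that $\{\|g_w\|\le\epsilon\}$ has volume $O(\epsilon^k)$ near $w^0$. This proves (9) and completes Theorem 2. ∎

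### 4.3 Example: a radial basis unit

We prove Theorem 3. Here $H=a^2N(b)^2/2$, where

$$N(b)^2=\frac12\int_{-1}^1e^{-(x-b)^2}dx\asymp\frac{e^{-(|b|-1)^2}}{1+|b|}.$$

Put

$$I_n(b)=e^{-b^2/(2v)}\min\Big\{1,\frac1{\sqrt nN(b)}\Big\},\qquad \mu_j=\int_{j-1\le|b|<j}I_n(b)db,\qquad\mu=\sum_{j\ge1}\mu_j.$$

Integration over $a$ gives $\varphi(\{H\le1/n\})\asymp\mu$. By (6), $F(n)\le-\log\mu+O(1)$.

If $v\le1$, then $\mu_j\le Cn^{-1/2}\sqrt j\,e^{-j}$ and $\mu_1\asymp n^{-1/2}$. Hence $\mu\asymp n^{-1/2}$.

If $v>1$, define $t>0$ by $ne^{-t^2}=2+t$, and put $b_n=1+t$. For $b\ge b_n$ we have $I_n(b)\asymp e^{-b^2/(2v)}$. For $0\le b\le b_n$ we have
$$I_n(b)\asymp n^{-1/2}\sqrt{1+b}\,\exp\big((b-1)^2/2-b^2/(2v)\big).$$
The logarithmic derivatives of these two expressions are $-b/v$ and $(1-1/v)b+O(1)$. Consequently,

$$I_n(b)\le C\exp\Big(-\frac{b_n^2}{2v}-c\,b_n\big||b|-b_n\big|\Big),$$

and $I_n(b)\asymp e^{-b_n^2/(2v)}$ on $[b_n,b_n+1/b_n]$. Thus $\mu\asymp b_n^{-1}e^{-b_n^2/(2v)}$. Since
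$$t^2=\log n-\tfrac12\log\log n+o(1),\qquad t=\sqrt{\log n}+o(1),$$
the quantity $-\log\mu$ has the expansion stated in the theorem.

In both cases these estimates also give

$$\sum_j\sqrt{\mu_j}\le C\sqrt\mu.\tag{10}$$

It remains to prove the lower bound. The region $|w|>\log n$ has prior mass $O(e^{-c(\log n)^2})$. The region where $|w|\le\log n$ and $D>n^{-1/4}$ can be divided into $n^{O(1)}$ pieces of $D$-diameter at most $n^{-1/4}/2$. By Lemma 4 it contributes at most $n^{O(1)}e^{-c\sqrt n}$ to $EZ_n^{1/2}$. Both contributions are $o(\sqrt\mu)$.

In the remaining region, $|w|\le\log n$ and $D\le n^{-1/4}$. Since $|\partial_x\psi|\le(1+|b|)|\psi|$, the inequality $\|\psi\|_\infty>1$ would force $D^2\ge c/\log n$. So for large $n$ we have $\|\psi\|_\infty\le1$ and $D\asymp\|\psi\|=|a|N(b)$.

The normalized function $\psi/\|\psi\|$ is, up to sign, uniformly Lipschitz in $b$ with values in $L^2(p_0)$. Indeed, changing $b$ by $h$ multiplies it by $e^{hx}$ before normalization, and $|x|\le1$. Hence the part of the region with $j-1\le|b|<j$ and $D\le r_i$ can be divided into $O(1)$ pieces of $D$-diameter at most $r_i/4$. Its prior mass is $O(2^i\mu_j)$.

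Summing over $i$ and $j$ as in section 3.4, and using (10), we obtain $EZ_n(R^d)^{1/2}\le C\sqrt\mu$. By (7), $F(n)\ge-\log\mu-O(1)$. ∎

## 5 Conclusion

For machines satisfying (B.1)–(B.3), compact support of the prior can be replaced by decay of order $\exp(-\tau_0|w|^\kappa)$. For five standard activations, the exponent $\kappa$ is optimal at every depth. With heavier tails, saturated units can make the stochastic complexity smaller than the singularities of the true parameter set predict.

## Appendix

We prove Lemma 1. Two published results are used.

**(a)** The structure $(R_G,\exp)$ is o-minimal, and every definable function of one variable is eventually bounded by an iterate of $\exp$. Its complete theory is axiomatized by the theory of $R_G$ together with Ressayre's axioms:

- $\exp$ is an increasing isomorphism from the additive group onto the positive multiplicative group;
- $\exp$ agrees on $[-1,1]$ with the restricted exponential of $R_G$;
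- for each integer $k\ge1$, $x>k^2$ implies $\exp x>x^k$.

This is [8, Theorems A and B], where $R_G$ is polynomially bounded with rational exponents. For machines without $\Phi$ gates, the corresponding theorem for restricted analytic functions [7] suffices.

**(b)** A countable divisible ordered abelian group is the lexicographic direct sum of its archimedean components [2][9]. The use of this fact to construct exponentials on countable fields comes from Kuhlmann [9].

The idea is to change the exponential beyond the scale of $T$ without changing the formula that defines $\beta(T)$.

Let $\theta(T,y)$ be the formula defining $y=\beta(T)$, and suppose the lemma is false. By o-minimality, $T^{-1}\log|\beta(T)|$ eventually increases to infinity. Its inverse function is bounded by an iterate of $\exp$. So for some iterated logarithm $\log_j$ and some integer $T_1$, the sentence

$$\forall T\ge T_1\ \forall y\quad\big[\ \theta(T,y)\ \Rightarrow\ |y|\ge\exp(T\log_jT)\ \big]\tag{11}$$

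is true. By (a) and the compactness theorem, (11) follows from Ressayre's axioms and finitely many true sentences about $R_G$. Choose a finite language containing the ordered field operations and all symbols involved.

In this language, take a countable structure $(\mathbb K,\exp)$ which is elementarily equivalent to the real one and contains an element $T$ larger than every integer. Choose $y\in\mathbb K$ satisfying $\theta(T,y)$.

Let $\Gamma$ be the set of archimedean classes of nonzero elements of $\mathbb K$, ordered by size. By (b), the additive group of $\mathbb K$ is a lexicographic direct sum over $\Gamma$. Its components are mutually isomorphic as ordered groups, through multiplication by positive elements of $\mathbb K$. After identifying the components, every order automorphism of $\Gamma$ induces an automorphism of the ordered additive group.

Since $\mathbb K$ is real closed, the classes above that of $T$ form a countable dense order without endpoints. Identify this order with the rationals. It contains the class of $T\log_jT$, because $\log_jT$ is infinite. Translate it upward far enough to move this class above that of $1+|y|$, and fix all other classes. The induced additive automorphism $\pi$ satisfies

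$$\pi(x)=x\quad(|x|\le C_1T),\qquad\pi(x)\ge x\quad(x\ge0),\qquad\pi(T\log_jT)>|y|.$$

Define $\exp'=\exp\circ\,\pi$, and leave the rest of the structure unchanged. By the first two properties, $\exp'$ satisfies Ressayre's axioms. Hence (11) holds in $(\mathbb K,\exp')$.

The two exponentials agree on $[-C_1T,C_1T]$. Therefore $\theta(T,y)$ is still true and $\log_jT$ is unchanged. Now (11) gives

$$|y|\ge\exp'(T\log_jT)=\exp(\pi(T\log_jT))>|y|,$$

which is a contradiction. ∎

## References

[1] Aoyagi, M., Watanabe, S. (2005) Resolution of singularities and the generalization error with Bayesian estimation for layered neural network. *IEICE Trans.*, **J88-D-II** pp.2112-2124.

[2] Brown, R. (1971) Valued vector spaces of countable dimension. *Publ. Math. Debrecen*, **18** pp.149-151.

[3] Cluckers, R., Miller, D.J. (2011) Stability under integration of sums of products of real globally subanalytic functions and their logarithms. *Duke Math. J.*, **156** pp.311-348.

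[4] Comte, G., Lion, J.-M., Rolin, J.-P. (2000) Nature log-analytique du volume des sous-analytiques. *Illinois J. Math.*, **44** pp.884-888.

[5] Françoise, J.-P., Yomdin, Y. (1997) Bernstein inequalities and applications to analytic geometry and differential equations. *J. Funct. Anal.*, **146** pp.185-205.

[6] van den Dries, L. (1998) *Tame Topology and O-minimal Structures.* Cambridge University Press.

[7] van den Dries, L., Macintyre, A., Marker, D. (1994) The elementary theory of restricted analytic fields with exponentiation. *Annals of Math.*, **140** pp.183-205.

[8] van den Dries, L., Speissegger, P. (2000) The field of reals with multisummable series and the exponential function. *Proc. London Math. Soc.*, **81** pp.513-565.

[9] Kuhlmann, S. (2000) *Ordered Exponential Fields.* Fields Institute Monographs **12**, AMS.

[10] Kurumadani, Y. (2026) Upper bounds for local learning coefficients of three-layer neural networks. arXiv:2603.12785.

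[11] Lion, J.-M., Rolin, J.-P. (1997) Théorème de préparation pour les fonctions logarithmico-exponentielles. *Ann. Inst. Fourier*, **47** pp.859-884.

[12] Loi, T.L. (1995) On the global Łojasiewicz inequalities for the class of analytic logarithmico-exponential functions. *Ann. Inst. Fourier*, **45** pp.951-971.

[13] Nagayasu, S., Watanabe, S. (2023) Bayesian free energy of deep ReLU neural network in overparametrized cases. arXiv:2303.15739.

[14] Suzuki, J., Ikejiri, T., Kurumadani, Y. (2026) Watanabe's learning coefficients in item response theory. arXiv:2610.23102.

[15] Troiani, W., Murfet, D. (2026) Solomonoff induction and singular integrals. arXiv:2609.01666.

[16] van der Vaart, A.W., Wellner, J.A. (1996) *Weak Convergence and Empirical Processes.* Springer.

[17] Walker, S. (2004) New approaches to Bayesian consistency. *Annals of Statistics*, **32** pp.2028-2043.

[18] Watanabe, S. (2000) Algebraic analysis for non-regular learning machines. *Advances in Neural Information Processing Systems*, **12**.

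[19] Watanabe, S. (2009) *Algebraic Geometry and Statistical Learning Theory.* Cambridge University Press.
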